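\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Nonsense associations on arbitrary networks]{Nonsense associations under positive dependence on arbitrary networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
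Dependence within each of two independent random vectors distorts the null distribution of their sample correlation. We study this distribution for general positively dependent data, with no model, stationarity or geometry. For bounded, positively associated vectors we prove a Berry--Esseen inequality in Wasserstein distance that involves the dependence only through the two covariance matrices. If $\chi_X$ and $\chi_Y$ are their largest row sums, the error is of order $\chi_X\chi_Y/\sqrt n$. This rate is optimal, Poisson limits appear at the threshold, and the analogous statement for a sample mean is false. Beyond the threshold we prove a central limit theorem for monotone models under a summability condition on products of covariances. In both regimes the usual test of zero correlation is never asymptotically conservative, and we determine when it is exact. We also obtain valid regression inference from any set of $o(n^2)$ pairs that contains the strong ties, provided the row sums are bounded. For Ising models, the results confirm the predictions of Bhattacharya, Mukherjee and Ogburn for bounded-degree graphs at high temperature and for dense Erd\H{o}s--R\'enyi graphs at every temperature.
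\end{abstract}

\maketitle

\section{Introduction}

\noindent Two unrelated variables can look associated when each is correlated across the units on which it is measured. Yule \cite{yule} described this for time series, and Bartlett \cite{bartlett} computed the resulting variance of the sample correlation. Spatial versions of Bartlett's formula underlie the modified $t$-tests of \cite{clifford,dutilleul}. Lee and Ogburn \cite{lee} showed that the same problem affects studies on social networks. There the dependence is usually positive, but it is rarely stationary, its mechanism is unknown, and the network is seen only in part.

Bhattacharya, Mukherjee and Ogburn \cite{bmo} began the rigorous study of these \emph{nonsense associations} in Markov random fields. They proved asymptotic normality for three families: high-temperature lattice Ising models, Ising models on dense regular graphs, and Gaussian vectors. The variance of the correlation is inflated on lattices and unchanged on dense regular graphs. They predicted that these two behaviors extend to connected bounded-degree graphs and to dense Erd\H{o}s--R\'enyi graphs respectively, and they called for a general description of the effect of dependence on measures of association.

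The natural general notion of positive dependence is positive association \cite{epw}. For sums of positively associated variables on a lattice, Newman \cite{newman} and Cox and Grimmett \cite{cox} proved central limit theorems under summable covariances. The rates in \cite{birkel,gw} require exponential decay, and Birkel \cite{birkel} showed that power-law decay does not give the same rate. These results do not apply to a sample covariance, because products of centered variables need not be positively associated. Limit theorems for network data assume decay of dependence relative to the growth of neighborhoods \cite{kms}, or bounds on functional dependence measures \cite{jwwx}. Deb \cite{deb} treats conditionally centered statistics under smoothness conditions on the conditional means, and \cite{bcm} treats linear statistics of high-temperature Ising models on random graphs. Inner products of two independent vectors have been studied when one of them has independent coordinates \cite{zdzw} and when both are log-concave \cite{jlv,liu}.

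This paper shows that, for a sample covariance, positive dependence can replace all structural assumptions. Let $\chi_X$ and $\chi_Y$ be the susceptibilities, that is, the largest row sums of the two correlation matrices. Theorem \ref{thm:be} gives a normal approximation with Bartlett's variance and error $O(\chi_X\chi_Y/\sqrt n)$ for all bounded, positively associated vectors. In particular, bounded susceptibility gives the rate $n^{-1/2}$ of independent data, although it does not even imply that the sample means are asymptotically normal. Theorem \ref{thm:sharp} shows that the rate is attained throughout its range. Theorem \ref{thm:bubble} allows $\chi_X\chi_Y$ to be as large as $o(n)$, which is again best possible, provided that the variance comes from boundedly many ties per unit. We then apply these results to Ising models and to least squares with a partly observed network.

The proof of Theorem \ref{thm:be} integrates by parts once in each vector, using a signed version of the multivariate zero-bias measures of Goldstein and Reinert \cite{gr}. Only mixed derivatives of the test function then appear, and those at two different sites are smaller by a factor $n^{-1/2}$ than those at the same site. The remaining step is to show that the zero-bias measures, about which almost nothing is known, barely change the law of the statistic. The proof of Theorem \ref{thm:bubble} uses a Brownian martingale embedding, a classical device (see \cite{emz} for a recent use), together with the positivity of its covariations.

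\section{Setting}\label{sec:setting}

Let $\X=(X_1,\dots,X_n)$ and $\Y=(Y_1,\dots,Y_n)$ be independent, with covariance matrices $\Sigma^X$ and $\Sigma^Y$. Their laws may change arbitrarily with $n$. Write $\overline X,\overline Y$ for the sample means and $s_X^2,s_Y^2$ for the sample variances with divisor $n$. We study
\[
S_n=\sum_{i=1}^n(X_i-\E X_i)(Y_i-\E Y_i),\qquad
T_n=\frac1n\sum_{i=1}^n(X_i-\overline X)(Y_i-\overline Y),\qquad
\rho_n=\frac{T_n}{s_Xs_Y},
\]
with $\rho_n=0$ if the denominator vanishes. Put
\[
\sigma_n^2=\Var(S_n)=\sum_{i,j}\Sigma^X_{ij}\Sigma^Y_{ij},\qquad v_n=\sigma_n^2/n .
\]
We call $\X$ \emph{standardized} if $\E X_i=0$ and $\E X_i^2=1$ for all $i$. Since $\rho_n$ is invariant under changes of location and scale, this only asks that the coordinates share a mean and a variance. Throughout, $Z$ is standard normal with distribution function $\Phi$. The \emph{naive test} at level $\alpha$ rejects when $\sqrt n|\rho_n|>z_\alpha$, where $2\Phi(-z_\alpha)=\alpha$. The Wasserstein distance $d_W(U,Z)$ is the supremum of $|\E h(U)-\E h(Z)|$ over $1$-Lipschitz functions $h$.

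The vector $\X$ is \emph{positively associated} if $\Cov(f(\X),g(\X))\ge0$ for all coordinatewise nondecreasing, square-integrable $f$ and $g$. For such a vector define
\[
\chi_X=\max_i\sum_j\Sigma^X_{ij},\qquad \overline\chi_X=\frac1n\sum_{i,j}\Sigma^X_{ij}=n\Var(\overline X),
\]
so that $\overline\chi_X\le\|\Sigma^X\|_{\op}\le\chi_X$.

We call $\X$ \emph{monotone} if it is a coordinatewise nondecreasing function either of countably many independent real variables, or of a nondegenerate Gaussian vector with nonnegative covariances. Monotone vectors are positively associated \cite{epw,pitt}. They include autoregressions with nonnegative weights, cascade and threshold models of contagion, and all binary laws satisfying the FKG lattice condition (see \cite[footnote 1]{kahn}). In particular they include all ferromagnetic Ising models.

Our first theorem needs only a consequence of positive association. Suppose that $|X_i-\E X_i|\le M_X$ for all $i$, and let $A$ be symmetric with nonnegative entries. We say that $\X$ is \emph{dominated by $A$} if
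\begin{equation}\label{eq:dom}
|\Cov(f(\X),g(\X))|\le\sum_{j,k}A_{jk}\|\partial_jf\|_\infty\|\partial_kg\|_\infty\qquad\text{for all }f,g\in C^1(\R^n),
\end{equation}
where the suprema are over the cube $\E\X+[-M_X,M_X]^n$. A positively associated vector is dominated by $\Sigma^X$ (\cite{newman,bs}; see Lemma \ref{lem:cov}). Condition \eqref{eq:dom} also allows negative dependence. For example, F\"ollmer's covariance estimate \cite{follmer} supplies a matrix $A$ for Markov random fields in Dobrushin's uniqueness regime.

The proofs are in Section \ref{sec:proofs}, and three auxiliary lemmas are in the Appendix.

\section{Results for general positively dependent data}

\subsection{A Berry--Esseen inequality}

The following is our main result.

\begin{thm}\label{thm:be}
Let $\X$ and $\Y$ be independent, with $|X_i-\E X_i|\le M_X$ and $|Y_i-\E Y_i|\le M_Y$, and dominated by $A$ and $B$ respectively. If $\sigma_n>0$, then
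\[
d_W\Big(\frac{S_n}{\sigma_n},Z\Big)\le38\,M_XM_Y\,\frac{\one^\top AB\one}{\sigma_n^3}.
\]
In particular, if $\X$ and $\Y$ are positively associated, then
\begin{equation}\label{eq:be}
d_W\Big(\frac{S_n}{\sigma_n},Z\Big)\le38\,M_XM_Y\,\frac{\one^\top\Sigma^X\Sigma^Y\one}{\{\tr(\Sigma^X\Sigma^Y)\}^{3/2}}.
\end{equation}
\end{thm}

For vectors with independent coordinates, \eqref{eq:be} is the classical bound of order $M_XM_Y/\sigma_n$. In general it does not matter how the covariance of a unit is spread over the others.

\begin{corollary}\label{cor:rho}
Let $\X$ and $\Y$ be independent, standardized, positively associated, and have coordinates bounded by a constant $M$. Then $v_n\ge1$ and
\[
d_W\big(\sqrt{n/v_n}\,\rho_n,Z\big)\le C_M\frac{\|\Sigma^X\|_{\op}\|\Sigma^Y\|_{\op}}{\sqrt n}\le C_M\frac{\chi_X\chi_Y}{\sqrt n},
\]
where $C_M$ depends only on $M$. The same bound holds for $T_n$. If the bound tends to zero, the naive test has type I error $2\Phi(-z_\alpha/\sqrt{v_n})+o(1)\ge\alpha-o(1)$, and this tends to $\alpha$ if and only if
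\begin{equation}\label{eq:exact}
\sum_{i\ne j}\Sigma^X_{ij}\Sigma^Y_{ij}=o(n).
\end{equation}
\end{corollary}

No such result holds for a single vector. Let $X_i$ be proportional to $\epsilon_i+\zeta/\sqrt n$, where $\zeta,\epsilon_1,\dots,\epsilon_n$ are independent random signs. Then $\X$ is monotone and $\chi_X\le2$, but $\sqrt n\,\overline X$ converges to the non-normal variable $Z+\zeta$. The scaled correlation of two independent copies is nevertheless within $O(n^{-1/2})$ of $N(0,1)$.

The product $\chi_X\chi_Y$ cannot be replaced by anything of smaller order.

\begin{thm}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. Let $a,b\ge4$ be integers such that $ab$ divides $n$ and $ab\le\sqrt n$. There are independent, standardized, monotone vectors with coordinates bounded by $2$ such that $\chi_X\le a+1$, $\chi_Y\le b+1$, $v_n\le2$ and
\[
d_W(S_n/\sigma_n,Z)\ge c\,ab/\sqrt n .
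\]
For $a=b=n^{1/4}\to\infty$ they satisfy $\sqrt n\rho_n\xrightarrow{d}Z+P-1$, where $P$ is Poisson with mean one and independent of $Z$.
\end{thm}

Thus, for identically distributed vectors, the threshold for the top eigenvalue of the correlation matrix is $n^{1/4}$. For Gaussian vectors a top eigenvalue of order $o(n^{1/2})$ suffices \cite[Theorem 5]{bmo}. The gap is due to rare local events that occur in the same place in both vectors.

\subsection{Stronger dependence}

Above this threshold, normality persists if weak ties contribute little to $v_n$.

\begin{ass}\label{ass:mean}
$\overline\chi_X\overline\chi_Y=o(n)$. For centered vectors this says that $\sqrt n\,\overline X\,\overline Y\to0$ in $L^2$.
\end{ass}

\begin{ass}\label{ass:bubble}
For every $\epsilon>0$ there are $D<\infty$ and symmetric sets $\cN_n\subset[n]^2$, with at most $D$ pairs in each row, such that $\sum_{(i,j)\notin\cN_n}\Sigma^X_{ij}\Sigma^Y_{ij}\le\epsilon n$ for all large $n$.
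\end{ass}

\begin{thm}\label{thm:bubble}
Let $\X$ and $\Y$ be independent, standardized and monotone. Suppose that the variables $X_i^2,Y_i^2$ are uniformly integrable over $i$ and $n$, and that Assumptions \ref{ass:mean} and \ref{ass:bubble} hold. Then $v_n\ge1$, and both $\sqrt{n/v_n}\,T_n$ and $\sqrt{n/v_n}\,\rho_n$ converge in distribution to $N(0,1)$.
\end{thm}

This is an analogue of Newman's theorem in which sums of covariances are replaced by sums of their products. If $\Sigma^X=\Sigma^Y=\Sigma$, then Assumption \ref{ass:bubble} gives $\overline\chi_X\le D+\sqrt{\epsilon n}$ by the Cauchy--Schwarz inequality, so Assumption \ref{ass:mean} is automatic. Taking $\cN_n$ to be the diagonal, we see that the single dependence condition $\sum_{i\ne j}\Sigma_{ij}^2=o(n)$ makes the naive test asymptotically exact. In other words, for such vectors, if $S_n$ has asymptotically the variance it would have for i.i.d.\ data, then it also has the same limit law.

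Neither assumption can be dropped. The Poisson example of Theorem \ref{thm:sharp} satisfies Assumption \ref{ass:mean} and has bounded $v_n$. For the other direction, index the units by a $\sqrt n\times\sqrt n$ array. Let $\X$ assign an independent sign to each row and $\Y$ an independent sign to each column. Then $v_n=1$, Assumption \ref{ass:bubble} holds and $\overline\chi_X\overline\chi_Y=n$, but $\rho_n$ is identically zero.

\section{Results for Ising models}

Let $Q$ be symmetric with nonnegative entries and zero diagonal. For $\beta\ge0$ and $h\in\R$ put
\[
\bP_{\beta,Q,h}(x)\propto\exp\Big(\frac\beta2x^\top Qx+h\sum_ix_i\Big),\qquad x\in\{\pm1\}^n .
\]
Unless stated otherwise, $\X\sim\bP_{\beta_1,Q,0}$ and $\Y\sim\bP_{\beta_2,Q,0}$ are independent and $\beta_1,\beta_2$ are fixed.

\subsection{Arbitrary graphs}

\begin{corollary}\label{cor:ising}
In each of the following cases, $d_W(\sqrt{n/v_n}\,\rho_n,Z)=O(n^{-1/2})$, and likewise for $T_n$.
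\begin{enumerate}
\item[(i)] $Q$ is the adjacency matrix of a graph with average degree $\bar d$, and $\chi_X,\chi_Y$ are bounded. Here
\[
v_n\ge1+\bar d\tanh(\beta_1)\tanh(\beta_2).
\]
\item[(ii)] $\max(\beta_1,\beta_2)\|Q\|_{\op}\le r$ for a constant $r<1$. Here
\[
\frac{\beta_1\beta_2}{4}\,\frac{\|Q\|_F^2}{n}\le v_n-1\le\frac{\beta_1\beta_2}{(1-r)^2}\,\frac{\|Q\|_F^2}{n}.
\]
\end{enumerate}
\end{corollary}

The susceptibility is bounded on all graphs of maximum degree $\Delta$ when $(\Delta-1)\tanh\beta<1$ \cite{fisher}. It is also bounded on all finite subgraphs of an infinite, locally finite transitive graph, for every $\beta$ below the critical value of that graph \cite{dct}. A connected graph has $\bar d\ge1$, so part (i) proves the high-temperature variance inflation predicted in \cite{bmo}, with a rate.

If $Q$ is an adjacency matrix divided by $\bar d$, then $\|Q\|_F^2/n=1/\bar d$. In the regime of part (ii) with $\beta_1,\beta_2>0$, the naive test is therefore asymptotically exact if and only if $\bar d\to\infty$. This accounts for the contrast between lattices and dense graphs at high temperature, with no regularity assumption.

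Theorem \ref{thm:be} also gives information at every temperature once we average over the external fields. Let $\X\sim\bP_{\beta_1,Q_1,h_1}$ and $\Y\sim\bP_{\beta_2,Q_2,h_2}$. The row sum $\sum_j\Sigma^X_{ij}$ is the derivative of $\E X_i$ in $h_1$, so it integrates to $2$. Hence \eqref{eq:be}, with $M_X=M_Y=2$, gives
\[
\iint_{\R^2}\sigma_n^3\,d_W(S_n/\sigma_n,Z)\,dh_1\,dh_2\le608\,n
\]
for all $Q_1,Q_2,\beta_1,\beta_2$.

\subsection{Erd\H{o}s--R\'enyi and quasirandom graphs}

For $k=1,2$, let $m_k$ be the largest solution of $m=\tanh(\beta_km)$.

\begin{thm}\label{thm:er}
Suppose that $\|Q-\one\one^\top/n\|_{\op}=o(n^{-1/4})$. Then for all $\beta_1,\beta_2\ge0$,
\[
\sqrt n\,T_n\xrightarrow{d}N\big(0,(1-m_1^2)(1-m_2^2)\big),\qquad\sqrt n\,\rho_n\xrightarrow{d}N(0,1).
\]
\end{thm}

Let $Q$ be the adjacency matrix of $G(n,p)$ divided by its average degree, with $np\gg\sqrt n$. Then $\|Q-\one\one^\top/n\|_{\op}=O_\bP((np)^{-1/2})$ \cite{vu}, so the conclusions hold conditionally on the graph, in probability. This proves the second prediction of \cite{bmo}, including at the critical temperature and below it.

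\section{Results for ordinary least squares}

Consider the model $Y_i=\theta_0+\theta X_i+\varepsilon_i$, where $\boldsymbol\varepsilon$ is independent of $\X$. The usual $t$-statistic for the true slope is $\sqrt{n-2}\,\rho/\sqrt{1-\rho^2}$, where $\rho$ is the sample correlation of $\X$ and $\boldsymbol\varepsilon$. Under the hypotheses of Corollary \ref{cor:rho} or Theorem \ref{thm:bubble}, naive inference is therefore asymptotically valid exactly when $(\X,\boldsymbol\varepsilon)$ satisfies \eqref{eq:exact}. Unlike \cite[Theorem 7]{bmo}, this needs neither normality nor commuting covariance matrices.

When \eqref{eq:exact} fails, coarse knowledge of the network is enough to correct the standard error. Let $\cN\subset[n]^2$ be a nonrandom symmetric set of pairs. With $\hat\theta$ the least squares slope and $\hat\varepsilon_i$ the residuals, form the usual sandwich estimator
\[
\hat\sigma^2=\sum_{(i,j)\in\cN}\hat w_i\hat w_j,\qquad\hat w_i=(X_i-\overline X)\hat\varepsilon_i .
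\]

\begin{thm}\label{thm:ols}
Suppose that $\X$ and $\boldsymbol\varepsilon$ are independent, positively associated and, after a change of location and scale, standardized with uniformly bounded coordinates. If
\[
\chi_X\chi_\varepsilon=o(\sqrt n),\qquad|\cN|\,\chi_X\chi_\varepsilon=o(n^2),\qquad\sum_{(i,j)\notin\cN}\Sigma^X_{ij}\Sigma^\varepsilon_{ij}=o(n),
\]
then $\hat\sigma^2>0$ with probability tending to one, and $ns_X^2(\hat\theta-\theta)/\hat\sigma\xrightarrow{d}N(0,1)$.
\end{thm}

When the susceptibilities are bounded, it suffices that $\cN$ has $o(n^2)$ elements and that the correlations of \emph{one} of the two vectors tend to zero uniformly outside $\cN$, at any rate. The set $\cN$ may contain many irrelevant pairs, and it may omit all weak ties, even if these carry most of the susceptibility. The resulting confidence interval has length of order $n^{-1/2}$. Unlike the general theory of \cite{kms}, no relation between decay of dependence and growth of neighborhoods is required.

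\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:be}}

The bound is invariant under translating and rescaling either vector. We may thus assume that $\X$ and $\Y$ are centered and take values in $[-1,1]^n$. Write $\sigma=\sigma_n$ and
\[
w(x,y)=\frac{\langle x,y\rangle}{\sigma},\quad W=w(\X,\Y),\quad a_i=\sum_kA_{ik},\quad b_i=\sum_kB_{ik},\quad\Gamma=\sum_ia_ib_i=\one^\top AB\one .
\]
For $h\in C^1$ with $|h'|\le1$, Stein's equation $f'(t)-tf(t)=h(t)-\E h(Z)$ has a solution $f\in C^2$ with $|f''|\le2$ \cite[Lemma 2.4]{cgs}. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
|\E[Wf(W)]-\E f'(W)|\le19\,\Gamma/\sigma^3\qquad\text{whenever }f\in C^2,\ |f''|\le1 .
\end{equation}

By Lemma \ref{lem:ibp} there are signed measures $\mu_{ik},\nu_{il}$ on the cube, with total variations at most $A_{ik}$ and $B_{il}$, such that
\begin{equation}\label{eq:ibp}
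\E[X_iY_iF(\X,\Y)]=\sum_{k,l}\iint\partial_{x_k}\partial_{y_l}F\,d\mu_{ik}\,d\nu_{il},\qquad F\in C^2 .
\end{equation}
Let $\Lambda_{ij}(F)=\iint F\,d\mu_{ij}\,d\nu_{ij}$. Since
\[
\partial_{x_k}\partial_{y_l}f(w)=\mathbb{I}\{k=l\}\,f'(w)/\sigma+y_kx_lf''(w)/\sigma^2,
\]
applying \eqref{eq:ibp} to $F=f(w)$ and summing over $i$ gives, with $g=f'$,
\begin{equation}\label{eq:first}
\Big|\E[Wf(W)]-\frac1{\sigma^2}\sum_{i,j}\Lambda_{ij}(g(w))\Big|\le\frac{\Gamma}{\sigma^3}.
\end{equation}
We claim that, for all $i$ and $j$,
\begin{equation}\label{eq:claim}
\big|\Lambda_{ij}(g(w))-\Sigma^X_{ij}\Sigma^Y_{ij}\,\E g(W)\big|\le\frac{9\gamma_{ij}}{2\sigma},\qquad\gamma_{ij}:=A_{ij}(b_i+b_j)+B_{ij}(a_i+a_j).
\end{equation}
We have $\sum_{i,j}\gamma_{ij}=4\Gamma$ and $\sum_{i,j}\Sigma^X_{ij}\Sigma^Y_{ij}=\sigma^2$, so \eqref{eq:first} and \eqref{eq:claim} imply \eqref{eq:goal}.

To prove the claim, fix $i$ and $j$, possibly equal. Put $\gamma=\gamma_{ij}$ and $c=A_{ij}B_{ij}$. By \eqref{eq:dom}, $|\Sigma^X_{ij}|\le A_{ij}$ and $|\Sigma^Y_{ij}|\le B_{ij}$. If $c=0$, both terms on the left of \eqref{eq:claim} vanish, so assume $c>0$. Define
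\[
p_k=A_{ik}+A_{jk},\quad q_k=B_{ik}+B_{jk},\quad p=\sum_kp_k,\quad q=\sum_kq_k,\quad H=\{k:p_kq_k<c\}.
\]
Thus $H$ consists of the sites that are tied to the pair more weakly than $i$ is tied to $j$. In particular $j\notin H$. Since $\min(c,p_kq_k)\le\sqrt{cp_kq_k}\le(A_{ij}q_k+B_{ij}p_k)/2$, and similarly for $p,q$,
\begin{equation}\label{eq:amgm}
c\,|H^c|+\sum_{k\in H}p_kq_k=\sum_k\min(c,p_kq_k)\le\frac\gamma2,\qquad\sqrt{cpq}\le\frac\gamma2 .
\end{equation}

For $\delta>0$ let $g_\delta(t)=(2\delta)^{-1}\int_{-\delta}^{\delta}g(t+s)\,ds$. Then $g_\delta\in C^2$, $|g_\delta-g|\le\delta/2$, $|g_\delta'|\le1$ and $|g_\delta''|\le1/\delta$. Set
\[
G(x,y)=g_\delta\Big(\frac1\sigma\sum_{k\in H}x_ky_k\Big).
\]
On the cube,
\begin{equation}\label{eq:G}
|G-g(w)|\le\frac\delta2+\frac{|H^c|}{\sigma},\qquad|\partial_{x_k}G|,\,|\partial_{y_l}G|\le\frac1\sigma,\qquad|\partial_{x_k}\partial_{y_l}G|\le\frac{\mathbb{I}\{k=l\in H\}}{\sigma}+\frac1{\delta\sigma^2}.
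\end{equation}
We evaluate $J=\E[X_iX_jY_iY_jG(\X,\Y)]$ in two ways, each time with error at most
\[
R=\frac\gamma\sigma+\frac1\sigma\sum_{k\in H}p_kq_k+\frac{pq}{\delta\sigma^2}.
\]

First apply \eqref{eq:ibp} to $F=x_jy_jG$. As $G$ does not depend on $x_j$ or $y_j$, the term $k=l=j$ equals $\Lambda_{ij}(G)$. The terms in which exactly one of $k,l$ equals $j$ contribute at most $(A_{ij}b_i+B_{ij}a_i)/\sigma\le\gamma/\sigma$. Since $A_{ik}\le p_k$ and $B_{il}\le q_l$, the others contribute at most the last two terms of $R$. Hence $|J-\Lambda_{ij}(G)|\le R$.

Second, let $u(x)=x_ix_j-\Sigma^X_{ij}$ and $\tilde u(y)=y_iy_j-\Sigma^Y_{ij}$. Then
\[
J=\Sigma^X_{ij}\Sigma^Y_{ij}\,\E G+\Sigma^X_{ij}\,\E[\tilde uG]+\Sigma^Y_{ij}\,\E[uG]+\E[u\tilde uG].
\]
Note that $\sum_rA_{rk}\|\partial_ru\|_\infty\le p_k$, and similarly for $\tilde u$. Applying \eqref{eq:dom} conditionally on $\Y$ gives $|\E[uG]|\le p/\sigma$, and likewise $|\E[\tilde uG]|\le q/\sigma$. The two middle terms thus contribute at most $\gamma/\sigma$. By Lemma \ref{lem:ibp} and \eqref{eq:G}, $|\E[u\tilde uG]|$ is at most the last two terms of $R$. Hence $|J-\Sigma^X_{ij}\Sigma^Y_{ij}\E G|\le R$.

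Combining the two evaluations with the first bound in \eqref{eq:G}, and then using \eqref{eq:amgm}, we bound the left side of \eqref{eq:claim} by
\[
2R+2c\Big(\frac\delta2+\frac{|H^c|}{\sigma}\Big)\le\frac{3\gamma}{\sigma}+c\delta+\frac{2pq}{\delta\sigma^2}.
\]
For $\delta=\sigma^{-1}\sqrt{2pq/c}$ this equals $(3\gamma+2\sqrt{2cpq})/\sigma\le(3+\sqrt2)\gamma/\sigma$. This proves \eqref{eq:claim}. Finally, \eqref{eq:be} follows from Lemma \ref{lem:cov}. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:rho}.}
Let $\lambda_X,\lambda_Y\ge1$ be the two operator norms, and let $C$ denote constants depending only on $M$. All covariances are nonnegative, so $v_n-1=n^{-1}\sum_{i\ne j}\Sigma^X_{ij}\Sigma^Y_{ij}\ge0$. By \eqref{eq:be}, $W=S_n/\sigma_n$ satisfies $d_W(W,Z)\le C\lambda_X\lambda_Y/\sqrt n$. For $U=\sqrt{n/v_n}\,T_n$ we have
\[
\E|U-W|\le\sqrt n\,\E|\overline X\,\overline Y|\le\sqrt{\lambda_X\lambda_Y/n},
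\]
which gives the bound for $T_n$.

By \eqref{eq:dom}, $\E(s_X^2-1)^2\le C\lambda_X/n$, and similarly for $\Y$. On the event $\min(s_X^2,s_Y^2)\ge1/2$,
\[
|\sqrt{n/v_n}\,\rho_n-W|\le2|U-W|+C|W|\big(|s_X^2-1|+|s_Y^2-1|\big).
\]
The complement has probability at most $C(\lambda_X+\lambda_Y)/n$, and the left side never exceeds $C\sqrt n$. Its expectation is therefore at most $C\lambda_X\lambda_Y/\sqrt n$. The statements about the test follow, because convergence to $Z$ in $d_W$ implies uniform convergence of distribution functions. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Split $[n]$ into $m=n/k$ blocks of size $k=ab$. To each block attach centered Bernoulli variables $\xi$ and $\eta$ with parameters $p=1/b$ and $q=1/a$. To each site attach random signs $\epsilon_i,\epsilon_i'$. All these variables are independent. Let $X_i$ and $Y_i$ be the standardized versions of $\epsilon_i+\xi$ and $\epsilon'_i+\eta$, using the block of $i$. Then $\chi_X\le1+kp=1+a$, $\chi_Y\le1+b$ and $v_n\le1+kpq=2$.

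Up to a constant factor, $S_n$ is a sum of $m$ independent copies of
\begin{equation}\label{eq:block}
V=\sum_{i\le k}\epsilon_i\epsilon_i'+\xi\sum_{i\le k}\epsilon_i'+\eta\sum_{i\le k}\epsilon_i+k\xi\eta .
\end{equation}
Since $kpq=1$, we have $k\le\E V^2\le3k$ and $\E V^4\le Ck^3$. The product of any three factors $\epsilon_i+\xi$ from one block, with repetitions allowed, has mean $\E\xi^3=p(1-p)(1-2p)$. So $\E V^3=k^3\,\E\xi^3\,\E\eta^3\in[k^2/8,k^2]$.

Let $s^2=m\E V^2\in[n,3n]$ and $\psi(t)=\E e^{\mathrm{i}tV/s}$. Then
\[
|1-\psi(t)|\le\frac{t^2}{2m},\qquad-m\operatorname{Im}\psi(t)=\frac{mt^3\,\E V^3}{6s^3}+O\Big(\frac{t^4k^2}{n}\Big).
\]
The main term is of exact order $t^3k/\sqrt n$. As $k\le\sqrt n$, it is at least twice the remainder when $t$ is a small enough absolute constant. For this $t$ we get $|\psi(t)|^m\ge1/2$ and $-m\arg\psi(t)\in[c'k/\sqrt n,1]$ with $c'>0$ absolute. Thus $|\E\sin(tS_n/\sigma_n)|=|\operatorname{Im}\psi(t)^m|\ge c'k/(4\sqrt n)$, while $\E\sin(tZ)=0$. This proves the lower bound.

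If $a=b=n^{1/4}$, then $k=m=\sqrt n$. Sum \eqref{eq:block} over the blocks and divide by $\sqrt n$. The first term tends to $Z$, and the next two tend to zero in $L^2$. The last is independent of the first. Up to an error that vanishes in $L^2$, it is a centered $\mathrm{Binomial}(m,1/m)$ variable, which counts the blocks where both Bernoulli variables equal one. Finally $s_X,s_Y\to1$ and $\sqrt n\,\overline X\,\overline Y\to0$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:bubble}}

Assumption \ref{ass:bubble} implies that $v_n$ is bounded. Since $\overline\chi_X,\overline\chi_Y\ge1$, Assumption \ref{ass:mean} implies that each of them is $o(n)$. Below, $\cN$ and $D$ are those that Assumption \ref{ass:bubble} provides for a given $\epsilon>0$.

\smallskip
\emph{Step 1: reduction to bounded variables.}
Let $X_i'$ be $X_i$ clipped to $[-M,M]$ and then centered, and let $X_i''=X_i-X_i'$. Do the same for $\Y$. Both pieces are nondecreasing functions of $X_i$. So the four covariances between pieces of $X_i$ and pieces of $X_j$ are nonnegative, and they sum to $\Sigma^X_{ij}$. By uniform integrability, all $X_i''$ and $Y_i''$ have variance at most $\kappa_M$, where $\kappa_M\to0$ as $M\to\infty$. Each of $\langle\X'',\Y\rangle$ and $\langle\X',\Y''\rangle$ therefore has second moment at most $(\epsilon+D\kappa_M)n$.

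Also, $n^{-1}\|\X'\|^2$ has variance $O(\overline\chi_X/n)$ by \eqref{eq:dom}. Letting $M\to\infty$ shows that $s_X\to1$ in probability, and likewise $s_Y\to1$. In view of Assumption \ref{ass:mean}, it is thus enough to prove
\begin{equation}\label{eq:cf}
\E e^{\mathrm{i}tS_n/\sqrt n}-e^{-t^2v_n/2}\to0
\end{equation}
with $S_n$ and $v_n$ computed from $\X'$ and $\Y'$. After rescaling, we assume from now on that $\X,\Y$ are centered and monotone with values in $[-1,1]^n$. They satisfy both assumptions and $\overline\chi_X,\overline\chi_Y=o(n)$. Unit variances will not be needed.

\smallskip
\emph{Step 2: a martingale with positive covariations.}
Suppose $\X=F(\zeta)$, where $F$ is nondecreasing and $\zeta\sim N(0,C)$, with $C$ nonsingular and entrywise nonnegative. Realize $\zeta$ as the value at time one of a Brownian motion $\zeta_u$ with covariance $C$. The martingale $\X(u)=\E[\X\mid\zeta_u]$ equals $F_u(\zeta_u)$, where $F_u$ is a Gaussian smoothing of $F$ and so is smooth and nondecreasing for $u<1$. By It\^o's formula,
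\[
d[X_i,X_j]_u=(\nabla F_{u,i})^\top C\,\nabla F_{u,j}\,du\ge0 .
\]
If $\X$ is a function of independent variables, quantile transforms make them standard normal. We then reveal them in this way one at a time, on consecutive subintervals of $[0,1)$.

In both cases $\X=\X(1)$ for a continuous martingale with $\X(0)=0$ and nondecreasing covariations. Its terminal covariation matrix $K^X$ is positive semidefinite and entrywise nonnegative, and $\E K^X=\Sigma^X$. Conditional variances of $X_i$ are at most one, so
\[
\E(K^X_{ii})^2=2\E\int_0^1\big(K^X_{ii}-[X_i,X_i]_u\big)\,d[X_i,X_i]_u\le2,
\]
and hence $\E(K^X_{ij})^2\le2$. Construct $\Y(u)$ and $K^Y$ independently in the same way.

Regarding $\Y$ as known at time zero, $\langle\X(u),\Y\rangle/\sqrt n$ is a continuous martingale with terminal quadratic variation $\Y^\top K^X\Y/n$. By the martingale central limit theorem, applied along subsequences on which $v_n$ converges, \eqref{eq:cf} follows from
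\begin{equation}\label{eq:qv}
\Y^\top K^X\Y/n-v_n\xrightarrow{\bP}0 .
\end{equation}

\smallskip
\emph{Step 3: $\tr(K^XK^Y)/n-v_n\to0$ in $L^1$.}
Let $(c_{ij})$ be symmetric and nonnegative with row sums $c_i$. By It\^o's formula,
\[
\sum_{i,j}c_{ij}K^Y_{ij}=\sum_{i,j}c_{ij}Y_iY_j-2\sum_{i,j}c_{ij}\int_0^1Y_j(u)\,dY_i(u).
\]
Each term on the right has variance at most $4\sum_{i,k}c_ic_k\Sigma^Y_{ik}$. For the first this is \eqref{eq:dom}. For the second it follows from the It\^o isometry, because $|Y_j(u)|\le1$ and the covariations are nondecreasing. Apply this conditionally on $K^X$, with $c_{ij}=K^X_{ij}\mathbb{I}\{(i,j)\in\cN\}$. As $\E c_i^2\le2D^2$,
\[
\E\Big(\sum_{(i,j)\in\cN}K^X_{ij}(K^Y_{ij}-\Sigma^Y_{ij})\Big)^2\le32D^2n\overline\chi_Y=o(n^2).
\]
The same argument with the roles exchanged handles $\sum_{\cN}(K^X_{ij}-\Sigma^X_{ij})\Sigma^Y_{ij}$. The pairs outside $\cN$ contribute a nonnegative amount to $\tr(K^XK^Y)$, with mean at most $\epsilon n$. Since $\epsilon$ is arbitrary, the assertion follows.

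\smallskip
\emph{Step 4: $\|(K^X)^{1/2}(K^Y)^{1/2}\|_{\op}=o_\bP(\sqrt n)$.}
Fix $L>0$. Call $i$ \emph{bad} if $(K^X\one)_i>L\overline\chi_X$ or $(K^Y\one)_i>L\overline\chi_Y$. By Markov's inequality the expected number of bad sites is at most $2n/L$. Let $\Pi$ be the coordinate projection onto the other sites. The matrix $\Pi K^X\Pi$ is nonnegative with row sums at most $L\overline\chi_X$, and similarly for $\Y$. Therefore
\[
\|(K^X)^{1/2}\Pi(K^Y)^{1/2}\|_{\op}\le\|\Pi K^X\Pi\|_{\op}^{1/2}\|\Pi K^Y\Pi\|_{\op}^{1/2}\le L\sqrt{\overline\chi_X\overline\chi_Y}=o(\sqrt n).
\]
For the remainder, split the pairs according to $\cN$ and apply the Cauchy--Schwarz inequality inside $\cN$:
\[
\E\|(K^X)^{1/2}(I-\Pi)(K^Y)^{1/2}\|_F^2=\E\sum_{i,j\text{ bad}}K^X_{ij}K^Y_{ij}\le\epsilon n+\Big(\frac{2Dn}{L}\Big)^{1/2}(4Dn)^{1/2}.
\]
Let $n\to\infty$, then $L\to\infty$, then $\epsilon\to0$.

\smallskip
\emph{Step 5: conclusion.}
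Regarding $K^X$ as known at time zero, consider the martingale $N(u)=(K^X)^{1/2}\Y(u)/\sqrt n$. Its terminal covariation matrix is $(K^X)^{1/2}K^Y(K^X)^{1/2}/n$. This matrix has mean trace $v_n=O(1)$, and its operator norm tends to zero in probability by Step 4. Lemma \ref{lem:radial} gives $\Y^\top K^X\Y/n-\tr(K^XK^Y)/n\to0$ in probability. With Step 3, this proves \eqref{eq:qv}. \qed

\subsection{Proof of Corollary \ref{cor:ising}}

Zero-field ferromagnets are standardized and positively associated. Griffiths' inequalities \cite{griffiths} give
\[
\tanh(\beta Q_{ij})\le\Sigma_{ij}\le\beta\sum_kQ_{ik}\Sigma_{kj},\qquad i\ne j .
\]
Part (i) follows from the lower bound and Corollary \ref{cor:rho}. In part (ii), iterating the upper bound gives $0\le\Sigma-I\le\beta Q(I-\beta Q)^{-1}$ entrywise. Hence $\|\Sigma\|_{\op}\le(1-r)^{-1}$ and $\|\Sigma-I\|_F\le\beta\|Q\|_F/(1-r)$. Corollary \ref{cor:rho} gives the rate, and the Cauchy--Schwarz inequality gives the upper bound on $v_n-1$. The lower bound holds because $\beta Q_{ij}\le1$ and $\tanh t\ge t/2$ on $[0,1]$. \qed

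\subsection{Proof of Theorem \ref{thm:er}}

Let $\lambda=\|Q-\one\one^\top/n\|_{\op}$. The law of $\X$ has density $e^{O(\lambda n)}=e^{o(n)}$ with respect to the Curie--Weiss law. Under the latter, fixed deviations of $\overline X^2$ from $m_1^2$ have exponentially small probability \cite[Chapter 2]{fv}. So $\overline X^2\to m_1^2$ and $\overline Y^2\to m_2^2$ in probability. As $s_X^2=1-\overline X^2$, it suffices to treat $T_n$.

We reduce the susceptibility by revealing a few random spins, in the spirit of the pinning lemma \cite{montanari}. Let $\delta=1/\log n$. Let $U,V\subset[n]$ contain each site with probability $\delta$, independently of each other and of everything else. Put
\[
\cF=\sigma(U,\X_U),\quad\cG=\sigma(V,\Y_V),\quad\xi=\X-\E[\X\mid\cF],\quad\eta=\Y-\E[\Y\mid\cG].
\]
The $\cF$-measurable variable $\delta^{-1}\sum_{i\in U}a_iX_i$ estimates $\langle a,\X\rangle$ with mean squared error at most $\|a\|^2/\delta$. Thus $C^X=\E\xi\xi^\top$ and $C^Y=\E\eta\eta^\top$ satisfy
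\begin{equation}\label{eq:pin}
\|C^X\|_{\op}\le1/\delta,\qquad\|C^Y\|_{\op}\le1/\delta .
\end{equation}

The conditional mean of $X_i$ given the other spins is $u_i=\tanh(\beta_1(Q\X)_i)$, and
\[
\|u-\tanh(\beta_1\overline X)\one\|\le\beta_1\lambda\sqrt n=o(n^{1/4}).
\]
Hence $X_i=\xi_i+\mu+e_i$ for $i\notin U$, where $\mu=\E[\tanh(\beta_1\overline X)\mid\cF]$ and $e$ is $\cF$-measurable with $\|e\|=o(n^{1/4})$. Likewise $Y_i=\eta_i+\nu+e'_i$ for $i\notin V$.

Let $O=(U\cup V)^c$. For bounded variables $w_i$ independent of $(U,V)$, a variance computation gives $\sum_{O}w_i=(1-\delta)^2\sum_iw_i+o_\bP(\sqrt n)$, and similarly for sums over $U^c$. In particular,
\[
|U^c|(\overline X-\mu)=\langle\one,\xi\rangle+\sum_{U^c}e_i-\sum_{U^c}(X_i-\overline X)=o_\bP(n^{3/4}),
\]
so $\overline X-\mu$ and $\overline Y-\nu$ are $o_\bP(n^{-1/4})$. The sums of $X_i-\overline X$ and of $Y_i-\overline Y$ over $O$ are $o_\bP(\sqrt n)$. Therefore, up to errors $o_\bP(\sqrt n)$,
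\begin{equation}\label{eq:reduce}
(1-\delta)^2nT_n\approx\sum_O(X_i-\overline X)(Y_i-\overline Y)\approx\sum_O(X_i-\mu)(Y_i-\nu)\approx\langle\xi,\eta\rangle .
\end{equation}
In the last step we used $\|e\|\|e'\|=o(\sqrt n)$. We also used that $\sum_O\xi_ie_i'=\sum_{i\notin V}\xi_ie'_i$ has second moment $o(\sqrt n/\delta)$, by independence and \eqref{eq:pin}, and similarly for $\sum_O\eta_ie_i$.

Let $\tau^2$ be the conditional variance of $\langle\xi,\eta\rangle$ given $\cF$ and $\cG$. Its diagonal terms sum to
\[
\sum_O\big(1-(\mu+e_i)^2\big)\big(1-(\nu+e_i')^2\big)=n(1-m_1^2)(1-m_2^2)+o_\bP(n).
\]
Given $\cF$ and $\cG$, the two vectors are independent ferromagnets with external fields, hence positively associated. The off-diagonal terms of $\tau^2$ are thus nonnegative, with total mean $\sum_{i\ne j}C^X_{ij}C^Y_{ij}$. For $i\ne j$, applying \eqref{eq:pin} to the $i$th row of $Q$ gives
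\[
C^X_{ij}=\E\big[\mathbb{I}\{i\notin U\}\Cov(u_i,X_j\mid\cF)\big]\le\big(\E\Var(u_i\mid\cF)\big)^{1/2}\le\beta_1(\lambda+n^{-1/2})/\sqrt\delta .
\]
Since $\sum_{i,j}C^Y_{ij}\le n/\delta$, that mean is $o(n)$. So $\tau^2/n\to(1-m_1^2)(1-m_2^2)>0$ in probability.

Now apply \eqref{eq:be} conditionally on $\cF$ and $\cG$. The numerator of the fraction has mean $\one^\top C^XC^Y\one\le n/\delta^2$, so the bound tends to zero in probability. Hence $\langle\xi,\eta\rangle/\tau\xrightarrow{d}Z$, and \eqref{eq:reduce} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:ols}}

The statistic is invariant under changes of location and scale. We therefore assume both vectors standardized, and write $\Y$ in place of $\boldsymbol\varepsilon$. Then $ns_X^2(\hat\theta-\theta)=nT_n$. By Corollary \ref{cor:rho} and $\sigma_n^2\ge n$, it suffices to show that $\hat\sigma^2-\sigma_n^2=o_\bP(n)$. Let $N$ be the indicator matrix of $\cN$ and let $w_i=X_iY_i$. Constants $C$ depend only on the bound on the coordinates.

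With $u_{ij}=X_iX_j-\Sigma^X_{ij}$ and $\tilde u_{ij}=Y_iY_j-\Sigma^Y_{ij}$,
\[
w^\top Nw-\sigma_n^2=o(n)+\sum_{\cN}\Sigma^Y_{ij}u_{ij}+\sum_{\cN}\Sigma^X_{ij}\tilde u_{ij}+\sum_{\cN}u_{ij}\tilde u_{ij}.
\]
By \eqref{eq:dom}, the first sum has variance at most $Cn\chi_X\chi_Y^2=o(n^2)$, and the second is similar. For the third, fix $(i,j)$ and put $p_k=\Sigma^X_{ik}+\Sigma^X_{jk}$. Suppose $p_k\le p_l$. We have
\[
\E[u_{ij}u_{kl}]=\Cov(u_{ij},X_kX_l)=\Cov(X_k,u_{ij}X_l).
\]
By \eqref{eq:dom} these two covariances are bounded in absolute value by $Cp_l$ and $C(p_k+\Sigma^X_{kl})$ respectively. Multiplying the bounds and summing,
\[
\sum_{k,l}\big(\E[u_{ij}u_{kl}]\big)^2\le C\sum_{k,l}p_l(p_k+\Sigma^X_{kl})\le C\chi_X^2 .
\]
The same holds for $\tilde u$ with $\chi_Y$. By independence and the Cauchy--Schwarz inequality in $(k,l)$, the third sum has second moment at most $C|\cN|\chi_X\chi_Y=o(n^2)$. So $w^\top Nw-\sigma_n^2=o_\bP(n)$.

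It remains to replace $w$ by $\hat w=w+e+e'$, where
\[
e=-\overline X\,\Y-\overline Y\,\X+\overline X\,\overline Y\,\one,\qquad e'_i=-(\hat\theta-\theta)(X_i-\overline X)^2 .
\]
Let $\chi_-$ and $\chi_+$ be the smaller and the larger susceptibility. Then $\|e\|=O_\bP(\sqrt{\chi_+})$ and $\|e'\|=O_\bP(\sqrt{v_n})=O_\bP(\sqrt{\chi_-})$. The covariance matrix of $w$ has row sums at most $\chi_-$, so $\E\|Nw\|^2\le\chi_-|\cN|$. Similarly $\E\|N\X\|^2\le\chi_X|\cN|$ and $\E\|N\Y\|^2\le\chi_Y|\cN|$, while $\|N\one\|^2\le n|\cN|$. Thus $\|Ne\|^2=O_\bP(\chi_X\chi_Y|\cN|/n)$. Also $\|Ne'\|^2\le|\cN|\,\|e'\|^2$. As $\chi_+\le n$, we get $\|N(\hat w+w)\|^2=O_\bP(\chi_-|\cN|)$, and so
\[
|\hat\sigma^2-w^\top Nw|\le\|\hat w-w\|\,\|N(\hat w+w)\|=O_\bP\big(\sqrt{\chi_X\chi_Y|\cN|}\big)=o_\bP(n).
\]
This completes the proof. \qed

\section{Conclusion}

For bounded, positively associated data with $\chi_X\chi_Y=o(\sqrt n)$, the two covariance matrices determine the asymptotic null distribution of the sample correlation on any network, and this range cannot be enlarged. Within it, dependence can only inflate the type I error, and it does so through pairs of units that are correlated in both variables.

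Three questions remain open. We do not know whether the rate in Theorem \ref{thm:be} holds in Kolmogorov distance. We do not know whether Assumption \ref{ass:mean} alone prevents the naive test from being conservative when the limit is not normal. Finally, our results do not cover zero-field Ising models on sparse graphs at low temperature. There the mean within a phase can vary from site to site, which is a further source of nonsense association.

\section*{Appendix}

\noindent The first lemma is known \cite{newman,bs}. We include its short proof.

\begin{lemma}\label{lem:cov}
A bounded, positively associated vector satisfies \eqref{eq:dom} with $A=\Sigma^X$.
\end{lemma}

\begin{proof}
Let $L_f(x)=\sum_j\|\partial_jf\|_\infty x_j$. The functions $L_f\pm f$ and $L_g\pm g$ are nondecreasing on the cube. Hence
\[
2\Cov(L_f,L_g)-2\Cov(f,g)=\Cov(L_f+f,L_g-g)+\Cov(L_f-f,L_g+g)\ge0 .
\]
Replacing $g$ by $-g$ gives the other inequality.
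\end{proof}

\begin{lemma}\label{lem:ibp}
Let $\X,\Y$ be independent, centered and dominated by $A,B$, with $M_X=M_Y=1$. Let $u,\tilde u\in C^1$ satisfy $\E u(\X)=\E\tilde u(\Y)=0$. There are signed measures $\mu_k,\nu_l$ on $[-1,1]^n$, with total variations at most $\sum_rA_{rk}\|\partial_ru\|_\infty$ and $\sum_rB_{rl}\|\partial_r\tilde u\|_\infty$, such that for all $F\in C^2(\R^{2n})$,
\[
\E[u(\X)\tilde u(\Y)F(\X,\Y)]=\sum_{k,l}\iint\partial_{x_k}\partial_{y_l}F(x,y)\,\mu_k(dx)\,\nu_l(dy).
\]
\end{lemma}

\begin{proof}
Put $p_k=\sum_rA_{rk}\|\partial_ru\|_\infty$. By \eqref{eq:dom}, the map $\nabla g\mapsto\E[u(\X)g(\X)]$ is a well-defined linear functional on the subspace of gradients in $C([-1,1]^n)^n$. It is bounded by the seminorm $(h_1,\dots,h_n)\mapsto\sum_kp_k\|h_k\|_\infty$. The Hahn--Banach theorem extends it to the whole space with the same bound. The Riesz representation theorem, applied to each component, gives measures $\mu_k$ of total variation at most $p_k$ with
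\[
\E[u(\X)g(\X)]=\sum_k\int\partial_kg\,d\mu_k,\qquad g\in C^1 .
\]
Construct $\nu_l$ likewise. Apply this identity to $g(x)=\E[\tilde u(\Y)F(x,\Y)]$, and then apply the identity for $\Y$ to $y\mapsto\partial_{x_k}F(x,y)$.
\end{proof}

\begin{lemma}\label{lem:radial}
For each $n$ let $N$ be a continuous martingale in $\R^n$ on $[0,1]$, with $N(0)=0$ and covariation matrix $C(u)$. If $\E\tr C(1)=O(1)$ and $\|C(1)\|_{\op}\to0$ in probability, then $\|N(1)\|^2-\tr C(1)\to0$ in probability.
\end{lemma}

\begin{proof}
By It\^o's formula the difference equals $2\int_0^1N^\top dN$. It suffices to show that the quadratic variation $\int_0^1N^\top dC\,N$ tends to zero in probability. Fix $\delta>0$. Cut $[0,1]$ at the successive times at which $N$ has moved a distance $\delta$ from its value at the previous cut. By orthogonality of martingale increments, the number $J$ of intervals satisfies $\E J\le1+\delta^{-2}\E\tr C(1)$. On each interval, write $N$ as its initial value plus a vector of norm at most $\delta$. Every increment of $C$ lies between $0$ and $C(1)$ in the semidefinite order, so
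\[
\int_0^1N^\top dC\,N\le2J\,\|C(1)\|_{\op}\sup_u\|N(u)\|^2+2\delta^2\tr C(1).
\]
The supremum is tight by Doob's inequality, so the first term tends to zero in probability. Now let $\delta\to0$.
\end{proof}

\end{document}
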